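\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Corollary}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\newtheorem{Example}[theorem]{Example}
\newtheorem{Assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pf}{P^\mathrm{f}}
\newcommand{\Ps}{P_\mathrm{s}}
\newcommand{\Pb}{\bar P_\mathrm{s}}
\newcommand{\Rs}{R_\mathrm{s}}
\newcommand{\Ks}{K_\mathrm{s}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\matr}[2]{\left[\begin{array}{#1}#2\end{array}\right]}

\begin{document}

\title{Stabilizing Terminal Costs and Horizons in Strictly Pre-Dissipative Receding Horizon Linear Quadratic Control}
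\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For unconstrained, controllable and strictly pre-dissipative linear quadratic problems, every quadratic terminal cost strictly above a Riccati threshold is known to stabilize receding horizon control for all long horizons. We prove that this condition is necessary for almost all problem data, but not in general. For stabilization with a horizon-independent margin we give a necessary and sufficient condition, which is decidable for rational data. Without a margin, the decision problem for rational data is equivalent to the Ultimate Positivity Problem for linear recurrences: the sets of stabilizing horizons are exactly the finite intersections of positivity sets of such recurrences. Finally, the horizon beyond which stability holds is NP-hard to approximate, even with one input, positive definite weights and no terminal cost.
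\end{abstract}

\section{Introduction}

A receding horizon controller minimizes a cost over $N$ future time steps, applies the first optimal input, and repeats this computation from the next state~\cite{Rawlings2017,Gruene2017}. Once the system and the stage cost are given, closed-loop stability depends on two design choices: the terminal cost and the horizon. A control Lyapunov function used as terminal cost gives stability for every horizon. With other terminal costs one usually obtains stability only for sufficiently long horizons, and only under a detectability or strict dissipativity assumption.

Strict pre-dissipativity~\cite{Gruene2018} is a weaker assumption, in which the storage function may be unbounded from below. Under this assumption, long horizons alone need not stabilize. Zanon and Gr\"une~\cite{Zanon2025} proved that in the linear quadratic case they do if the terminal cost matrix satisfies $\Pf\succ\Pb$, where $\Pb$ is the stabilizing solution of the reverse algebraic Riccati equation. They noted that this condition is nearly necessary, and left the case $\Pf\succeq\Pb$ open. A related necessity statement for nonlinear problems is conjectured in~\cite{Gruene2024}. The question of which initial values of the Riccati iteration yield stabilizing gains is much older, and goes back at least to Bitmead, Gevers, Petersen and Kaye~\cite{Bitmead1985}.

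In this paper we ask exactly which terminal costs are stabilizing, and for which horizons. Known arguments deduce stability from monotonicity or convergence of the Riccati iteration. We will see that the iteration can oscillate forever while every one of its gains is stabilizing, so that an exact answer needs a different approach. For unconstrained, controllable and strictly pre-dissipative problems in discrete time, we prove the following.

\begin{enumerate}
\item We give a necessary and sufficient condition on $\Pf$ for stability at all long horizons with a margin independent of $N$. Besides $\Pf\succeq\Pb$, it involves only the kernel of $\Pf-\Pb$. It is decidable for rational data (Theorem~\ref{thm:exact}).

\item This condition reduces to $\Pf\succ\Pb$ if the poles of the optimal stabilizing regulator are nonzero and no three distinct poles have the same modulus (Theorem~\ref{thm:two}). Three such poles suffice for a counterexample. For almost all problem data, $\Pf\succ\Pb$ is necessary even if no margin is required (Theorem~\ref{thm:generic}).

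\item For rational data, the sets of stabilizing horizons are exactly the finite intersections of sets $\{N: a_N>0\}$, where $a$ is a rational linear recurrence sequence (Theorem~\ref{thm:sets}). Deciding whether a terminal cost stabilizes for all long horizons is therefore equivalent to the Ultimate Positivity Problem, whose decidability is a long-standing question~\cite{Ouaknine2014}. This holds already for positive semidefinite weights.

\item With one input, positive definite weights and no terminal cost, the horizon beyond which stability holds is NP-hard to approximate (Theorem~\ref{thm:hard}).
\end{enumerate}

Section~\ref{sec:statement} states the problem, and Section~\ref{sec:preliminary} describes the long-horizon behavior of the Riccati iteration. The main results are in Sections~\ref{sec:costs} and~\ref{sec:horizons}. Section~\ref{sec:known} compares them with earlier work, Section~\ref{sec:example} illustrates them on an example, and Section~\ref{sec:conclusions} concludes.

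\section{Problem Statement}
\label{sec:statement}

Let the state be $x\in\R^n$ and the input be $u\in\R^m$. The receding horizon optimal control problem (RH-OCP) at the measured state $\hat x$ is
\begin{subequations}
\label{eq:ocp}
\begin{align}
\min_{u_0,\ldots,u_{N-1}}\ &\sum_{k=0}^{N-1}\ell(x_k,u_k)+x_N^\top\Pf x_N\\
\mathrm{s.t.}\ \ &x_0=\hat x,\quad x_{k+1}=Ax_k+Bu_k,
\end{align}
\end{subequations}
where $\Pf$ and $H$ are symmetric and
\begin{align*}
\ell(x,u)=\matr{c}{x\\u}^\top H\matr{c}{x\\u},&&H=\matr{cc}{Q&S^\top\\S&R}.
\end{align*}
We write $x_+=Ax+Bu$, we denote the Euclidean and spectral norms by $\|\cdot\|$, and we denote the spectral radius by $\rho(\cdot)$. The following assumption is the setting of~\cite{Zanon2025}, where its second part is called quadratic strict $(x,u)$-pre-dissipativity.

\begin{Assumption}
\label{ass:main}
The pair $(A,B)$ is controllable, and there is a symmetric matrix $\Lambda$ such that $\ell(x,u)+x^\top\Lambda x-x_+^\top\Lambda x_+$ is positive definite in $(x,u)$.
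\end{Assumption}

When the optimal value of~\eqref{eq:ocp} is finite for all $\hat x$, it is a quadratic form $\hat x^\top P_N\hat x$. We set $P_0=\Pf$. Whenever $R+B^\top P_NB\succ0$, the next value matrix and gain are given by the Riccati iteration
\begin{subequations}
\label{eq:riccati}
\begin{align}
P_{N+1}&=Q+A^\top P_NA-(S^\top+A^\top P_NB)K_{N+1},\\
K_{N+1}&=(R+B^\top P_NB)^{-1}(S+B^\top P_NA).
\end{align}
\end{subequations}
Its fixed points are the solutions of the discrete algebraic Riccati equation (DARE).

\begin{Definition}
A horizon $N\ge1$ is \emph{stabilizing} if, for every $\hat x$, Problem~\eqref{eq:ocp} has a minimizer, all minimizers have the same first input $-K_N\hat x$, and $A_N:=A-BK_N$ satisfies $\rho(A_N)<1$. We denote the set of stabilizing horizons by $\cS$. The terminal cost $\Pf$ is \emph{stabilizing} if $\cS$ contains all sufficiently large $N$. It is \emph{uniformly stabilizing} if, in addition, $\limsup_{N\to\infty}\rho(A_N)<1$.
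\end{Definition}

The next example shows that a uniformly stabilizing terminal cost need not make the Riccati iteration converge.

\begin{Example}
\label{ex:three}
Let $\Sigma$ be the cyclic shift on $\R^3$, and let $A=2\Sigma$, $B=I$, $\ell(x,u)=\|u\|^2$. Assumption~\ref{ass:main} holds with $\Lambda=-I$. The stabilizing solution of the DARE is $3I$, and the threshold of~\cite{Zanon2025} is $\Pb=0$. Iteration~\eqref{eq:riccati} gives
\begin{align}
\label{eq:cyclic}
P_{N+1}&=4\Sigma^\top P_N(I+P_N)^{-1}\Sigma,\\
A_{N+1}&=2(I+P_N)^{-1}\Sigma.\nonumber
\end{align}
Choose $\Pf=\diag(3,3,0)$. The map $p\mapsto4p/(1+p)$ fixes $0$ and $3$, so the diagonal of $P_N$ is shifted cyclically forever. Each $A_N$ is a cyclic shift with weights $\frac12,\frac12,2$. Hence $A_N^3=\frac12I$ and every horizon is stabilizing, although $\Pf\succ\Pb$ fails. $\hfill\square$
\end{Example}

\section{Preliminary Results}
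\label{sec:preliminary}

Assumption~\ref{ass:main} holds throughout this section and the next.

\subsection{The Threshold}

The DARE has a solution $\Ps$, with gain $\Ks$, such that $F:=A-B\Ks$ is Schur stable and $\Rs:=R+B^\top\Ps B\succ0$, see~\cite{Zanon2025}. With $v=u+\Ks x$ we have $x_+=Fx+Bv$, and completing the square gives
\begin{align}
\label{eq:square}
\ell(x,u)=v^\top\Rs v+x^\top\Ps x-x_+^\top\Ps x_+.
\end{align}
Define $G$, $W$ and $\Pb$ by
\begin{gather*}
G=B\Rs^{-1}B^\top,\qquad W=G+FWF^\top,\\
\Pb=\Ps-W^{-1},
\end{gather*}
where $W\succ0$ by controllability.

\begin{Remark}
By~\eqref{eq:square}, $-x^\top\Pb x$ is the infimal cost of reaching $x$ from the origin. This is the value of the time-reversed regulator problem, so $\Pb$ is the stabilizing solution of the reverse Riccati equation used in~\cite{Zanon2025}. Moreover, $\det(R+B^\top\Pb B)=\det\Rs\,(\det F)^2$. Thus the case of~\cite{Zanon2025} in which the DARE has an antistabilizing solution is the case in which $F$ is nonsingular.
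\end{Remark}

Two standard transformations leave all closed loops unchanged and preserve Assumption~\ref{ass:main}. A \emph{rotation} by a symmetric matrix $\Lambda$ adds $x^\top\Lambda x-x_+^\top\Lambda x_+$ to $\ell$ and adds $\Lambda$ to $\Pf$. A \emph{feedback transformation} takes $u+Kx$ as the new input.

\subsection{The Finite-Horizon Problem}

Until the end of Section~\ref{sec:costs}, unless stated otherwise, we use state coordinates in which $W=I$. We set
\begin{align*}
T:=F^\top,&&E:=\Pf-\Pb,&&\cL_N:=T^N\ker E,
\end{align*}
so that $G=I-T^\top T$. The map $T$ is invertible on $\cX:=\operatorname{im}T^n$, and $\cL_N\subseteq\cX$ for $N\ge n$. We write $\Pi_\cL$ for the orthogonal projector onto a subspace $\cL$.

\begin{Lemma}
\label{lem:finite}
\begin{enumerate}
\item[(a)] If $E\not\succeq0$, then~\eqref{eq:ocp} is unbounded from below for all large $N$.
\item[(b)] If $E\succeq0$, then~\eqref{eq:ocp} always has a minimizer. The matrix $E_N:=P_N-\Pb$ is positive semidefinite, has kernel $\cL_N$, and satisfies
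\begin{align}
\label{eq:asymptotic}
E_N=I-\Pi_{\cL_N}+O(\|F^N\|^2).
\end{align}
\item[(c)] If $E\succeq0$ and $T$ is injective on $\cL_N$, which holds for all $N\ge n$, then $R+B^\top P_NB\succ0$ and
\begin{align}
\label{eq:closedloop}
A_{N+1}=\big(I+G(E_N-I)\big)^{-1}F.
\end{align}
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Let $D:=\Pf-\Ps=E-I$. By~\eqref{eq:square}, the objective of~\eqref{eq:ocp} equals
\begin{align}
\label{eq:objective}
x_0^\top\Ps x_0+\sum_{k=0}^{N-1}v_k^\top\Rs v_k+x_N^\top Dx_N.
\end{align}
The $N$-step Gramian is $W_N=\sum_{k<N}F^kGT^k=I-F^NT^N$.

(a) For $N\ge n$, the least value of~\eqref{eq:objective} with $x_0=0$ and $x_N=y$ is $y^\top(W_N^{-1}+D)y$, which tends to $y^\top Ey$. If this limit is negative, the Hessian of the objective has a negative eigenvalue for all large $N$.

(b) The matrix $[\,F\ \ B\Rs^{-1/2}\,]$ has orthonormal rows, so
\begin{align}
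\label{eq:contraction}
\|Fx+Bv\|^2\le\|x\|^2+v^\top\Rs v.
\end{align}
Hence~\eqref{eq:objective} is at least $x_0^\top\Pb x_0+x_N^\top Ex_N$. A quadratic function that is bounded from below attains its minimum. Thus minimizers exist and $E_N\succeq0$.

Let $y$ be the final state of a minimizer starting at $x$, and let $w:=E_Nx$. Stationarity gives $\Rs v_k=-B^\top T^{N-1-k}Dy$, and therefore $y=F^Nx-W_NDy$. With the $v_k$ held fixed, \eqref{eq:objective} is a function of $x_0$ that majorizes the value function and touches it at $x$. Their gradients at $x$ coincide, which gives the first of the identities
\begin{align}
\label{eq:kkt}
w=x+T^NDy,&&Ey=F^Nw.
\end{align}
The second follows from the first and the equation for $y$.

Since $F^Nw=Ey$ is orthogonal to $\ker E$, we have $w\perp\cL_N$. Moreover, $y=y_0+E^\dagger F^Nw$, where $y_0\in\ker E$ and $E^\dagger$ is the pseudoinverse. Note that $T^NDy_0=-T^Ny_0\in\cL_N$. Projecting the first identity in~\eqref{eq:kkt} onto $\cL_N^\perp$ therefore yields
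\begin{align*}
E_N=(I-\Pi_{\cL_N})\big(I+T^NDE^\dagger F^NE_N\big).
\end{align*}
As $F^N\to0$, this implies that $E_N$ is bounded and that~\eqref{eq:asymptotic} holds. It also shows that $E_Nx=0$ implies $x\in\cL_N$. The reverse inclusion holds because $E_N$ is symmetric with range in $\cL_N^\perp$.

(c) For $v\ne0$ and $y=Bv$ we have
\begin{align*}
v^\top(R+B^\top P_NB)v=\big(v^\top\Rs v-\|y\|^2\big)+y^\top E_Ny.
\end{align*}
Both terms are nonnegative, the first by~\eqref{eq:contraction}. Suppose that both vanish. Then $y\in\cL_N$ and $\|y\|^2=v^\top\Rs v>0$. The Cauchy--Schwarz inequality gives
\begin{align*}
\|y\|^4=(v^\top B^\top y)^2\le(v^\top\Rs v)(y^\top Gy).
\end{align*}
Hence $\|y\|^2\le y^\top Gy=\|y\|^2-\|Ty\|^2$, which contradicts injectivity.

The first optimal input for horizon $N+1$ is thus unique. It satisfies $\Rs v=-B^\top(E_N-I)x_+$, so that $(I+G(E_N-I))x_+=Fx$. The matrix on the left has determinant $\det(R+B^\top P_NB)/\det\Rs>0$.
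\end{IEEEproof}

\subsection{Limit Subspaces}

For a subspace $\cL\subseteq\cX$ we define
\begin{align}
\label{eq:C}
C(\cL):=(I-G\Pi_\cL)^{-1}F.
\end{align}
The inverse exists by Lemma~\ref{lem:finite}(c), applied with $E=I-\Pi_\cL$ and $N=0$. Since $I-G=FT$, we have
\begin{align}
\label{eq:Cgeometric}
C(\cL)Ty=y\ \ (y\in\cL),&&C(\cL)x=Fx\ \ (x\perp T\cL).
\end{align}

Let $E\succeq0$ and $d:=\dim\cL_n$. For $N\ge n$, the $\cL_N$ belong to the compact manifold of $d$-dimensional subspaces of $\cX$. We denote their set of limit points by $\Omega$. It is compact and invariant under $T$. If $d=0$, it consists of the zero subspace.

For $d\ge1$ we represent a subspace by a \emph{Pl\"ucker vector}, that is, the exterior product of one of its bases. We write $\hat T$ for the $d$-th exterior power of $T|_\cX$. The Jordan form of $\hat T$ shows that $\cL_{n+k}$ has a Pl\"ucker vector
\begin{align}
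\label{eq:expansion}
\sum_\mu\mu^kp_\mu(k).
\end{align}
Here $\mu$ runs through distinct eigenvalues of $\hat T$, and each $p_\mu$ is a nonzero vector polynomial whose leading coefficient is an eigenvector for $\mu$.

Let $\gamma>0$ be the largest modulus occurring in~\eqref{eq:expansion}. Among the terms with $|\mu|=\gamma$, keep those of the largest degree $\nu$. Denote their eigenvalues by $\gamma\zeta_1,\ldots,\gamma\zeta_s$ and their leading coefficients by $\kappa_1,\ldots,\kappa_s$. Finally, let $\mathbb T$ be the group of all $t\in\mathbb C^s$ with $|t_j|=1$ such that $\prod_jt_j^{l_j}=1$ for every $l\in\mathbb Z^s$ with $\prod_j\zeta_j^{l_j}=1$.

\begin{Lemma}
\label{lem:omega}
For $d\ge1$, the set $\Omega$ consists of the subspaces with Pl\"ucker vectors $\sum_jt_j\kappa_j$, $t\in\mathbb T$.
\end{Lemma}
\begin{IEEEproof}
Dividing~\eqref{eq:expansion} by $\gamma^kk^\nu$ gives $\sum_j\zeta_j^k\kappa_j+o(1)$. The $\kappa_j$ are eigenvectors for distinct eigenvalues, so this sum is bounded away from zero. By Kronecker's approximation theorem, the set of limit points of $(\zeta_1^k,\ldots,\zeta_s^k)$ is $\mathbb T$.
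\end{IEEEproof}

\subsection{Linear Recurrences and Effective Tools}

A rational \emph{linear recurrence sequence} (LRS) is a sequence $a_N=c^\top M^{N-1}b$, $N\ge1$, with rational $M$, $b$, $c$. These sequences are closed under sums, products, shifts and changes of finitely many terms. The \emph{positivity set} of $a$ is $\{N\ge1:a_N>0\}$.

The \emph{Positivity Problem} asks whether all terms of a given LRS are nonnegative. The \emph{Ultimate Positivity Problem} asks whether all but finitely many are. Scaling $M$, $b$ and $c$ by positive integers makes $a$ integer valued without changing signs. Adding or subtracting $1$ then converts between strict and nonstrict inequalities, so the two versions of each problem are equivalent.

We use three further facts.
\begin{itemize}
\item By the Schur--Cohn criterion, Schur stability of a real matrix of given size is a finite conjunction of strict polynomial inequalities in its entries, with integer coefficients.
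\item First-order statements over the reals with real algebraic coefficients are decidable~\cite{Tarski1951}.
\item For algebraic $\zeta_1,\ldots,\zeta_s$ of modulus one, a basis of the lattice $\{l\in\mathbb Z^s:\prod_j\zeta_j^{l_j}=1\}$ can be computed~\cite{Masser1988}; see also~\cite{Ouaknine2014}.
\end{itemize}

\section{Stabilizing Terminal Costs}
\label{sec:costs}

We first characterize the uniformly stabilizing terminal costs. We then give conditions under which the characterization reduces to $\Pf\succ\Pb$.

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}
\label{thm:exact}
Let Assumption~\ref{ass:main} hold. If $\Pf\not\succeq\Pb$, then $\Pf$ is not stabilizing. If $\Pf\succeq\Pb$, then
\begin{align*}
\limsup_{N\to\infty}\rho(A_N)=\rho_\infty:=\max_{\cL\in\Omega}\rho\big(C(\cL)\big),
\end{align*}
and this number depends on $\Pf$ only through $\ker(\Pf-\Pb)$. In particular, $\Pf$ is uniformly stabilizing if and only if $\Pf\succeq\Pb$ and $\rho_\infty<1$. For rational data, this condition is decidable.
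\end{theorem}
\begin{IEEEproof}
The first claim is Lemma~\ref{lem:finite}(a). Let $E\succeq0$. By compactness, the inverses in~\eqref{eq:C} are uniformly bounded over all subspaces of $\cX$. Hence~\eqref{eq:asymptotic} and~\eqref{eq:closedloop} give $A_{N+1}-C(\cL_N)\to0$. The formula follows from continuity of $C$ and of the spectral radius.

For rational data, $\Ps$ and $W^{1/2}$ are the unique solutions of systems of polynomial equations and inequalities. Their entries are therefore computable algebraic numbers. We can thus test $E\succeq0$ and compute $d$, the $\zeta_j$ and the $\kappa_j$. If $d=0$, then $\rho_\infty=\rho(F)<1$.

If $d\ge1$, a basis of the relation lattice describes $\mathbb T$ by finitely many polynomial equations. By Lemma~\ref{lem:omega}, $\rho_\infty<1$ holds if and only if $(I-GUU^\top)^{-1}F$ is Schur stable for every real $n\times d$ matrix $U$ whose columns are orthonormal and have an exterior product proportional to $\sum_jt_j\kappa_j$ for some $t\in\mathbb T$. This is a first-order statement over the reals.
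\end{IEEEproof}

For $\Pf\succ\Pb$ we have $d=0$, and we recover the sufficient condition of~\cite{Zanon2025}.

\subsection{When the Strict Inequality Is Necessary}

For $0<r<1$, let $\cX_r$ be the real generalized eigenspace of $T$ for the eigenvalues of modulus $r$, and let $q_r$ be the number of distinct eigenvalues of this modulus. Then $\cX=\bigoplus_r\cX_r$. The next lemma bounds $\rho_\infty$ from below by comparing volumes.

\begin{Lemma}
\label{lem:volume}
Let $E\succeq0$ and $d\ge1$. Let $\cL\in\Omega$ have Pl\"ucker vector $\kappa$, and let $\cV=\sum_{k\ge0}T^k\cL$. Set $d_r=\dim(\cL\cap\cX_r)$ and $n_r=\dim(\cV\cap\cX_r)$. Then $\cL=\bigoplus_r(\cL\cap\cX_r)$, $n_r\le q_rd_r$, and
\begin{align}
\rho_\infty^{\dim\cV}&\ge\frac{\|\hat T^k\kappa\|^2}{\|\hat T^{k+1}\kappa\|^2}\prod_rr^{n_r}\quad\text{for all }k\ge0,\label{eq:vol1}\\
\rho_\infty^{\dim\cV}&\ge\prod_rr^{\,n_r-2d_r}.\label{eq:vol2}
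\end{align}
\end{Lemma}
\begin{IEEEproof}
On $\cX$, write $T=T_\mathrm{e}T_\mathrm{h}T_\mathrm{u}$. On the complex generalized eigenspace of an eigenvalue $\mu$, the factors $T_\mathrm{e}$ and $T_\mathrm{h}$ act as the scalars $\mu/|\mu|$ and $|\mu|$, and $T_\mathrm{u}$ is unipotent. The three factors are real and commute.

Their $d$-th exterior powers also commute. The first two are simultaneously diagonalizable, with unimodular and positive eigenvalues respectively, and the third is unipotent. They are therefore the corresponding factors of $\hat T$. By Lemma~\ref{lem:omega}, $\kappa$ is a sum of eigenvectors of $\hat T$ with eigenvalues of modulus $\gamma$. Hence the exterior power of $T_\mathrm{u}$ fixes $\kappa$, and that of $T_\mathrm{h}$ multiplies it by $\gamma$.

It follows that $\cL$ is invariant under $T_\mathrm{u}$ and $T_\mathrm{h}$. Invariance under $T_\mathrm{h}$ gives the decomposition of $\cL$ and the identity $\gamma=\prod_rr^{d_r}$. We also have $T^k\cL=T_\mathrm{e}^k\cL$. Since the minimal polynomial of $T_\mathrm{e}$ on $\cX_r$ has degree $q_r$, we obtain $n_r\le q_rd_r$.

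Now let $\cM=T^k\cL\in\Omega$. The subspace $\cV^\perp$ is invariant under $F$, and $I-G\Pi_\cM$ is the identity on it. Thus $C(\cM)$ induces a map on $\R^n/\cV^\perp$, whose determinant is
\begin{align*}
\det(T|_\cV)\big/\det(I-G\Pi_\cM).
\end{align*}
The modulus of this determinant is at most $\rho_\infty^{\dim\cV}$, and $|\det(T|_\cV)|=\prod_rr^{n_r}$. If the columns of $U$ are an orthonormal basis of $\cM$, then
\begin{align*}
\det(I-G\Pi_\cM)=\det(U^\top T^\top TU)=\frac{\|\hat T^{k+1}\kappa\|^2}{\|\hat T^k\kappa\|^2}.
\end{align*}
This proves~\eqref{eq:vol1}. Since $\|\hat T^k\kappa\|^{1/k}\to\gamma$, taking geometric means over $k$ gives~\eqref{eq:vol2}.
\end{IEEEproof}

\begin{theorem}
\label{thm:two}
Let Assumption~\ref{ass:main} hold, and suppose that no three distinct eigenvalues of $F$ have the same modulus. Then $\Pf$ is uniformly stabilizing if and only if $E\succeq0$ and $\ker E\subseteq\ker T^n$. If $F$ is nonsingular, this condition is $\Pf\succ\Pb$.
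\end{theorem}
\begin{IEEEproof}
The inclusion is equivalent to $d=0$, in which case $\rho_\infty=\rho(F)<1$. If $d\ge1$, then $q_r\le2$ gives $n_r\le2d_r$ for all $r$. As $r<1$, inequality~\eqref{eq:vol2} yields $\rho_\infty\ge1$. The claim follows from Theorem~\ref{thm:exact}.
\end{IEEEproof}

In Example~\ref{ex:three}, $F=\Sigma/2$ has exactly three eigenvalues of modulus $\frac12$. Hence the number three in Theorem~\ref{thm:two} cannot be increased. We next remove the margin for generic data.

\begin{theorem}
\label{thm:generic}
Fix $n$ and $m$. For Lebesgue almost every $(A,B,H)$ satisfying Assumption~\ref{ass:main}, a terminal cost is stabilizing if and only if $\Pf\succ\Pb$.
\end{theorem}
\begin{IEEEproof}
Let $\mu_j=r_je^{\mathrm i\theta_j}$ be the eigenvalues of $T$ in the open upper half-plane, with eigenvectors $\xi_j$. Consider the following conditions.
\begin{enumerate}
\item[(i)] The eigenvalues of $F$ are simple and nonzero, and only conjugate ones have equal moduli.
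\item[(ii)] The $\theta_j$ and $\pi$ are rationally independent.
\item[(iii)] All principal minors of the complex symmetric matrix $[\xi_i^\top\xi_j]$ are nonzero.
\end{enumerate}

We first show that these conditions imply the claim. Sufficiency follows from Theorem~\ref{thm:exact}. Suppose that $\Pf$ is stabilizing but $E\not\succ0$. Then $E\succeq0$, $d\ge1$ and $\rho_\infty\le1$. Choose $\cL\in\Omega$. By~(i) we have $n_r\le2d_r$, so~\eqref{eq:vol2} forces $n_r=2d_r$ for every $r$.

Thus $\cL$ is a sum of lines, one in the real eigenplane of $\mu_j$ for each $j$ in some nonempty set $J$. Scale $\xi_j$ so that this line is spanned by $\xi_j+\bar\xi_j$, and define
\begin{align*}
y_j(\alpha)&=e^{\mathrm i\alpha_j}\xi_j+e^{-\mathrm i\alpha_j}\bar\xi_j,\\
\phi(\alpha)&=\det\big[y_i(\alpha)^\top y_j(\alpha)\big]_{i,j\in J}.
\end{align*}
For the Pl\"ucker vector $\kappa$ of this basis, $\|\hat T^k\kappa\|^2=\gamma^{2k}\phi(k\theta)$, where $\gamma^2=\prod_rr^{n_r}$. Hence~\eqref{eq:vol1} says that $\phi(k\theta)$ is nondecreasing in $k$. Being bounded, it converges.

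By~(ii), every tail of the sequence $k\theta$ is dense in the torus, so $\phi$ is constant. However, the coefficient of $\exp(2\mathrm i\sum_{j\in J}\alpha_j)$ in $\phi$ is $\det[\xi_i^\top\xi_j]_{i,j\in J}$. This contradicts~(iii).

It remains to show that (i)--(iii) hold almost everywhere. For this we return to the original coordinates. By~\eqref{eq:square} and $A=F+B\Ks$, the data $(A,B,H)$ are a polynomial function of $(F,B,\Ks,\Ps,\Rs)$. The two parameter spaces have the same dimension, so this map sends null sets to null sets.

Conditions (i) and (ii) hold for almost every $F$. Indeed, almost every $F$ has simple eigenvalues, and near such an $F$ the map to the real eigenvalues and the pairs $(r_j,\theta_j)$ is a submersion. Fix such an $F$ and any $\Rs\succ0$. With $F^\top\xi_j=\mu_j\xi_j$, the matrix in~(iii) now has the entries
\begin{align*}
\xi_i^\top W\xi_j=\frac{\xi_i^\top B\Rs^{-1}B^\top\xi_j}{1-\mu_i\mu_j}.
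\end{align*}
Its principal minors are polynomials in $B$. For $B=be_1^\top$, the minor indexed by $J$ is a positive multiple of
\begin{align*}
\prod_{j\in J}(\xi_j^\top b)^2\ \det\Big[\frac1{1-\mu_i\mu_j}\Big]_{i,j\in J}.
\end{align*}
The last determinant is nonzero by Cauchy's formula, since the $\mu_j$ are distinct. None of the polynomials vanishes identically, so~(iii) holds for almost every $B$. Fubini's theorem completes the proof.
\end{IEEEproof}

\section{Stabilizing Horizons}
\label{sec:horizons}

Theorem~\ref{thm:exact} determines whether $\Pf$ is stabilizing except when $\rho_\infty=1$. To understand this last case, we describe all sets $\cS$ that can occur. From now on we no longer normalize $W$.

\subsection{The Sets of Stabilizing Horizons}

\begin{theorem}
\label{thm:sets}
For a set $\cS$ of positive integers, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cS$ is the set of stabilizing horizons of an RH-OCP with rational data satisfying Assumption~\ref{ass:main}.
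\item[(b)] $\cS$ is a finite intersection of positivity sets of rational LRS.
\item[(c)] Statement (a) holds for a problem with $B=I$, $Q=0$, $S=0$, $R\succ0$ and $\Pf\succeq0$.
\end{enumerate}
All implications are effective.
\end{theorem}
\begin{IEEEproof}
Clearly (c) implies (a).

\emph{(a) implies (b).} If $\Pf\not\succeq\Pb$, we search for a horizon at which the Hessian of~\eqref{eq:ocp} has a negative eigenvalue. The search ends by the proof of Lemma~\ref{lem:finite}(a). Prepending zero inputs shows that all longer horizons have the same property. Thus $\cS$ is a finite set that we can compute, and every finite set is a positivity set.

Let $\Pf\succeq\Pb$. Then $P_n$ is rational and computable, and by Lemma~\ref{lem:finite}(c) iteration~\eqref{eq:riccati} is valid for $N\ge n$. Let $\mathbf m(P)$ be the vector of all minors of $P$, including the empty minor $1$, and set
\begin{align*}
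\mathcal H_N&=H+[\,A\ \ B\,]^\top P_N[\,A\ \ B\,],\\
\sigma_N&=\det(R+B^\top P_NB)>0.
\end{align*}
By the expansion of the determinant of a sum and the Cauchy--Binet formula, every minor of $\mathcal H_N$ is a fixed rational linear function of $\mathbf m(P_N)$.

The matrix $P_{N+1}$ is the Schur complement of $R+B^\top P_NB$ in $\mathcal H_N$. Hence the entries of $\sigma_N\mathbf m(P_{N+1})$ are minors of $\mathcal H_N$. By Cramer's rule, so are the entries of $\sigma_NK_{N+1}$, up to sign. With $\tau_N=\prod_{k=n}^{N-1}\sigma_k>0$ we obtain
\begin{align*}
\tau_{N+1}\mathbf m(P_{N+1})=M\,\tau_N\mathbf m(P_N)
\end{align*}
for a fixed rational matrix $M$. Consequently, $\tau_N$ and the entries of $\tau_NA_N$ agree with rational LRS for $N>n$.

Multiplying the Schur--Cohn inequalities for $A_N$ by powers of $\tau_N$ gives finitely many LRS that, for $N>n$, are all positive exactly when $N\in\cS$. We test the first $n$ horizons individually and change these terms accordingly.

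\emph{(b) implies (c).} The direct sum of problems has the intersection of their sets of stabilizing horizons. It therefore suffices to realize one positivity set. We proceed in four steps.

\emph{Step 1: preparing the sequence.} We may assume that $a_N=c^\top M^{N-1}b$ with $M$ nonsingular and $|a_N|\ge1$ for all $N$. To see this, first make $a$ integer valued and replace it by $2a-1$. Splitting off the nilpotent part of the generating matrix gives $a=a'+a''$, where $a'$ is generated by a nonsingular matrix and $a''_N=0$ for $N>N_0$. Replace $a''_N$ by
\begin{align*}
\sum_{j=1}^{N_0}a''_jL_j(N)\,\varepsilon^{N-j},
\end{align*}
where the $L_j$ are the Lagrange polynomials for the nodes $1,\ldots,N_0$. This sequence is generated by a nonsingular matrix and agrees with $a''$ up to $N_0$. For small rational $\varepsilon>0$, its later terms have modulus below $\frac12$. No sign has changed, and doubling restores $|a_N|\ge1$.

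\emph{Step 2: an auxiliary problem.} Let $F_2=\delta M^\top$ and
\begin{align*}
\Phi=2(I-\tfrac12F_2)^{-1}-(I-F_2^2)^{-1}-\tfrac43I.
\end{align*}
As $\delta\to0$, we have $\Phi\to-\frac13I$. Fix a rational $\delta>0$ such that $\Phi$ is nonsingular and $2\delta\max\{1,\|M\|\}^2\le1$. With $g=\Phi^{-1}c$ and a rational $\eta>0$ to be chosen, define
\begin{gather*}
F=\matr{cc}{\frac12&0\\0&F_2},\qquad G=\matr{cc}{1&g^\top\\g&I+gg^\top}\succ0,\\
y_N=(F^\top)^N\matr{c}{1\\\eta b},\qquad\omega_N=y_N^\top Wy_N>0,
\end{gather*}
where $W=G+FWF^\top$.

Consider the system $x_+=Fx+u$ with stage cost $u^\top G^{-1}u$ and terminal cost matrix $D=-y_0y_0^\top/\omega_0$. We have $\omega_{N-1}-y_{N-1}^\top Gy_{N-1}=\omega_N>0$. Induction with the Sherman--Morrison formula then shows that every step of~\eqref{eq:riccati} is strictly convex, that the value matrices are $-y_Ny_N^\top/\omega_N$, and that the closed-loop matrices are
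\begin{align*}
C_N=F+Gy_{N-1}y_N^\top/\omega_N.
\end{align*}

\emph{Step 3: interleaving two copies.} Consider now
\begin{align}
\label{eq:swap}
x'_+=Fx''+u',&&x''_+=Fx'+u'',
\end{align}
with stage cost $u'^\top G^{-1}u'+u''^\top G^{-1}u''$ and terminal cost $x'^\top Dx'$. Each prediction splits into two independent chains, which alternate between the two components. One chain has terminal cost $D$, and its first step is given by $C_N$. The other has no terminal cost, so its inputs vanish and its first step is given by $F$. Hence $A_N$ is block antidiagonal with blocks $F$ and $C_N$. It is Schur stable if and only if $FC_N$ is.

We have $y_{N-1}=2^{1-N}(1,z_N)$, where
\begin{align*}
z_N=\eta(2\delta)^{N-1}M^{N-1}b,&&\|z_N\|\le\eta\|b\|.
\end{align*}
By homogeneity, $FC_N$ is a fixed continuous rational function of $z_N$. As $W_{11}=\frac43$, the value of this function at zero is
\begin{align*}
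\matr{cc}{1&0\\\frac32F_2g&F_2^2}.
\end{align*}
Thus, for small $\eta$ and all $N$, the matrix $FC_N$ has one simple real eigenvalue near $1$, and its other eigenvalues lie in the open unit disc. It is then Schur stable if and only if $\det(I-FC_N)>0$. That this equivalence holds on the ball of radius $\eta\|b\|$ is a first-order statement, so a suitable $\eta$ can be computed.

The matrix determinant lemma and $FWF^\top=W-G$ give
\begin{align*}
&\omega_N\det(I-FC_N)/\det(I-F^2)\\
&\qquad=\omega_N-y_N^\top(I-F^2)^{-1}FGy_{N-1}\\
&\qquad=y_{N-1}^\top\big(W-(I-F^2)^{-1}G\big)y_{N-1}.
\end{align*}
The upper left entry of the last matrix is zero. Since $W_{21}=(I-\frac12F_2)^{-1}g$, its lower left block and the transpose of its upper right block add up to $\Phi g=c$. Denote its lower right block by $\Psi$, which does not depend on $\eta$. As $\det(I-F^2)>0$, the sign of $\det(I-FC_N)$ is that of
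\begin{align*}
c^\top z_N+z_N^\top\Psi z_N=\eta(2\delta)^{N-1}(a_N+\chi_N),
\end{align*}
where
\begin{align*}
|\chi_N|\le\eta\|\Psi\|\|b\|^2(2\delta\|M\|^2)^{N-1}\le\eta\|\Psi\|\|b\|^2.
\end{align*}
Decrease $\eta$ until this bound is below $1$. Since $|a_N|\ge1$, horizon $N$ is then stabilizing if and only if $a_N>0$.

\emph{Step 4: normalizing the weights.} System~\eqref{eq:swap} has $B=I$ and a Schur stable matrix $A$. It satisfies Assumption~\ref{ass:main} with $\Lambda$ a small positive multiple of the solution of $X=I+A^\top XA$.

Rotate the cost by $\diag(W^{-1},W^{-1})$. The terminal cost matrix becomes $\diag(W^{-1}+D,W^{-1})$, which is positive semidefinite by the Cauchy--Schwarz inequality. The stage cost becomes the sum of two copies of
\begin{align*}
u^\top G^{-1}u+x^\top W^{-1}x-(Fx+u)^\top W^{-1}(Fx+u).
\end{align*}
The matrix $W^{-1/2}[\,FW^{1/2}\ \ G^{1/2}\,]$ has orthonormal rows. Hence this form is positive semidefinite, with rank equal to the dimension of $u$. Its input block $G^{-1}-W^{-1}$ is positive definite because $F$ is nonsingular. The Schur complement of this block therefore vanishes, and a rational feedback transformation gives $Q=0$ and $S=0$.
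\end{IEEEproof}

For instance, $\{N:\cos N\theta>0\}$ with $\cos\theta=\frac35$ is a set of stabilizing horizons, and it is not eventually periodic. In the next statement, two decision problems are called equivalent if each can be solved by an algorithm with access to the other.

\begin{Corollary}
\label{cor:positivity}
For rational data satisfying Assumption~\ref{ass:main}:
\begin{enumerate}
\item[(a)] deciding whether $\Pf$ is stabilizing is equivalent to the Ultimate Positivity Problem;
\item[(b)] deciding whether every horizon is stabilizing is equivalent to the Positivity Problem.
\end{enumerate}
Both statements remain true for the subclass in Theorem~\ref{thm:sets}(c).
\end{Corollary}
\begin{IEEEproof}
A finite intersection contains all, or all but finitely many, positive integers if and only if each of its members does. Now apply Theorem~\ref{thm:sets} in both directions.
\end{IEEEproof}

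\subsection{Positive Definite Weights}

If $H\succ0$ and $\Pf\succeq0$, all long horizons are stabilizing. The quantity of interest is then
\begin{align*}
N^\star:=\min\{N:\text{every horizon }N'\ge N\text{ is stabilizing}\}.
\end{align*}
We show that linear recurrences make this quantity hard to estimate. The next lemma does not require controllability. Its idea is that, for an integrator under weak feedback, stability is decided by the sign of a step response.

\begin{Lemma}
\label{lem:integrator}
Let $\beta\ge2$ be an integer and
\begin{gather*}
A=\matr{cc}{1&0\\0&Z},\qquad B=\matr{c}{1\\b},\\
Q_0=\matr{cc}{1&g^\top\\g&I+gg^\top},
\end{gather*}
with $\|Z\|\le1-1/\beta$, $\|B\|\le\beta$ and $\|Q_0\|\le\beta$. Let $Q=\beta^{-34}Q_0$, $S=0$, $R=1$, $\Pf=0$, and
\begin{align*}
s_N=N+\sum_{k=0}^{N-1}g^\top Z^kb.
\end{align*}
Then $1\notin\cS$. For $N\ge1$, we have $N+1\in\cS$ if $s_N\ge1$, and $N+1\notin\cS$ if $s_N\le-1$.
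\end{Lemma}
\begin{IEEEproof}
The first claim holds because $K_1=0$. Let $\varepsilon=\beta^{-17}$. The matrices $P_N$ are nondecreasing, and are bounded by the infinite-horizon cost of the feedback $u=-\varepsilon e_1^\top x$. For this feedback and $\|x_0\|=1$, the sums of squares of the input, of the first state, and of the remaining states are at most $\varepsilon$, $1/\varepsilon$ and $\beta^2(1+\beta\sqrt\varepsilon)^2\le4\beta^2$. Hence
\begin{align}
\label{eq:Pbound}
\|P_N\|\le\varepsilon+\varepsilon^2\beta(1/\varepsilon+4\beta^2)\le\beta^2\varepsilon.
\end{align}
In particular, $\|BK_{N+1}\|\le\beta^4\varepsilon<1/(2\beta)$.

The resolvent of $A$ has norm at most $2\beta$ outside the disjoint discs $|z|<1-1/(2\beta)$ and $|z-1|<1/(2\beta)$. Thus $A_{N+1}$ has exactly one eigenvalue in the second disc, which is real, and all others in the first. It is Schur stable if and only if
\begin{align*}
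\det(I-A_{N+1})=\det(I-Z)\,\frac{B^\top P_Ne_1}{1+B^\top P_NB}
\end{align*}
is positive, that is, if and only if $B^\top P_Ne_1>0$.

Write~\eqref{eq:riccati} as $P_{N+1}=\varepsilon^2Q_0+A^\top P_NA-\Delta_N$, where $\Delta_N\succeq0$ and $\|\Delta_N\|\le\beta^2\|P_N\|^2$. Since $\|A\|=1$, we have $\|P_N\|\le\varepsilon^2\beta N$, and therefore
\begin{align*}
\Big\|P_N-\varepsilon^2\sum_{k=0}^{N-1}(A^k)^\top Q_0A^k\Big\|\le\beta^4\varepsilon^4N^3.
\end{align*}
Partition $P_Ne_1=(p_N,w_N)$ with $p_N$ scalar. For $N\le\beta^9$ the last estimate gives
\begin{align*}
|B^\top P_Ne_1-\varepsilon^2s_N|<\varepsilon^2,&&|p_N-\varepsilon^2N|<\varepsilon^2.
\end{align*}
This proves the claim for these $N$.

For all $N$, the iteration and~\eqref{eq:Pbound} give
\begin{align*}
\|w_{N+1}\|\le(1-1/\beta)\|w_N\|+(\beta+\beta^6)\varepsilon^2,
\end{align*}
so that $|b^\top w_N|\le(\beta^3+\beta^8)\varepsilon^2$. For $N\ge\beta^9$, monotonicity gives $p_N>(\beta^9-1)\varepsilon^2$. Hence $B^\top P_Ne_1=p_N+b^\top w_N>0$ and $N+1\in\cS$. As $s_N\ge N-\beta^3\ge1$ for these $N$, the proof is complete.
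\end{IEEEproof}

\begin{theorem}
\label{thm:hard}
Consider controllable single-input problems with rational data, $Q\succ0$, $S=0$, $R=1$ and $\Pf=0$.
\begin{enumerate}
\item[(a)] Every cofinite subset of $\{2,3,\ldots\}$ is the set of stabilizing horizons of such a problem.
\item[(b)] From a 3-SAT formula $\varphi$ and an integer $L\ge2$ written in binary, one can construct in polynomial time such a problem with $N^\star=2$ if $\varphi$ is unsatisfiable, and $N^\star>L$ if $\varphi$ is satisfiable.
\end{enumerate}
In particular, there is $c>0$ such that it is NP-hard to approximate $N^\star$ within a factor $2^{\sigma^c}$, where $\sigma$ is the bit size of the data.
\end{theorem}
\begin{IEEEproof}
We use Lemma~\ref{lem:integrator} with $b=(I-Z)h$. Writing $f_N=g^\top Z^Nh$, we have $s_N=N+f_0-f_N$.

If $(A,B)$ is not controllable, we restrict the resulting problem to the controllable subspace. This takes polynomial time and preserves $Q\succ0$. It also preserves $\cS$, because every $A_N$ leaves this subspace invariant and the uncontrollable eigenvalues are eigenvalues of $Z$.

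(a) If $Z$ is half of a nilpotent shift, then $f$ can be any finitely supported rational sequence. Choose $f_N=N+1$ if $N\ge1$ and horizon $N+1$ is to be excluded, and $f_N=0$ otherwise. Then $s_N=-1$ in the first case and $s_N=N$ in the second.

(b) We use the encoding by primes of~\cite{Stockmeyer1973,Blondel2002}. Assign the $i$-th prime to the $i$-th variable of $\varphi$. Let $N$ encode the assignment in which a variable is true exactly when its prime divides $N$. Let $L'$ be $L$ plus the product of these primes. By the Chinese remainder theorem, every assignment is encoded by some $N$ with $L<N\le L'$.

Let $a_N$ be the number of clauses violated by this assignment. Whether a given clause is violated is periodic in $N$, with a period equal to a product of at most three of the primes. Hence $a_N=g_0^\top U^Nh_0$, where $U$ is a permutation matrix of polynomial size and $g_0,h_0$ have entries $0$ and $1$.

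With $r=1-1/(2L')$ and $Z=\diag(rU,r,0)$, we can choose $g$ and $h$ so that
\begin{align*}
f_0=0,&&f_N=2(L'+1)r^N(1-2a_N)\quad(N\ge1).
\end{align*}
The zero block of $Z$ serves to adjust $f_0$. All data, including a valid $\beta$, have polynomial bit size.

If $\varphi$ is unsatisfiable, then $s_N\ge N\ge1$ for all $N\ge1$, so $N^\star=2$. Otherwise $a_N=0$ for some $N$ with $L<N\le L'$. For this $N$ we have $r^N\ge\frac12$, so $s_N\le-1$ and $N^\star>L$.

For the last claim, take $L=2^{2|\varphi|+1}$, where $|\varphi|$ is the length of the formula. Then $\sigma^c\le|\varphi|$ for a fixed $c>0$, and an approximation within a factor $2^{|\varphi|}$ separates the two cases.
\end{IEEEproof}

\section{Relation With Known Results}
\label{sec:known}

\subsection{Convergence of the Riccati Iteration}

The description of algebraic Riccati solutions by projections onto invariant subspaces goes back to Willems~\cite{Willems1971}. For the differential Riccati equation, Callier and Willems~\cite{Callier1981} gave a convergence criterion, and Shayman~\cite{Shayman1986} described the phase portrait, including its periodic and almost periodic solutions. The closed-loop Gramian is used to represent Riccati solutions in~\cite{Callier1994}. The role of the Jordan decomposition in the dynamics of subspaces is treated in~\cite{Ferraiol2010}. Lemmas~\ref{lem:finite} and~\ref{lem:omega} adapt these ideas to our setting.

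These works describe the iterates themselves. A receding horizon controller freezes one iterate and applies its gain forever, and Example~\ref{ex:three} shows that its stability is a different property from convergence. For frozen gains, \cite{Bitmead1985,Poubelle1988} give sufficient conditions based on monotonicity. The problem posed in~\cite{Bitmead1985}, in the dual filtering form, is to select an initial value for which every gain is stabilizing. By Corollary~\ref{cor:positivity}(b), an algorithm recognizing exactly these initial values for all semidefinite weights would decide the Positivity Problem.

\subsection{The Nonlinear Case}

In~\cite{Gruene2024}, practical stability is proved, under technical assumptions, when $V^\mathrm{f}+\lambda$ is bounded from below. Here $V^\mathrm{f}$ is the terminal cost, and the storage function $\lambda$ satisfies
\begin{align*}
\lambda(x_+)\le\lambda(x)+\ell(x,u)-\alpha(\|x\|)
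\end{align*}
for a class $\mathcal K$ function $\alpha$, with the optimal steady state at the origin. Section~III-C of that paper conjectures that $V^\mathrm{f}\ge-\lambda$ is necessary when $\lambda$ is the required supply for this inequality.

Example~\ref{ex:three} disproves the conjecture in this form. Its uncontrolled trajectory from $e_3$ passes through the points $8^je_3$, at which $V^\mathrm{f}=0$. Every storage function as above satisfies
\begin{align*}
\lambda(8^je_3)\le\lambda(e_3)-3j\,\alpha(1).
\end{align*}
Thus $V^\mathrm{f}+\lambda$ is unbounded from below for every choice of $\alpha$ and $\lambda$, while the closed loop is globally exponentially stable for every horizon. If $\alpha$ is dropped from the definition of the required supply, the conjectured inequality becomes $\Pf\succeq\Pb$ in our setting. This inequality is necessary by Lemma~\ref{lem:finite}(a).

\subsection{Decidability and Horizon Estimates}

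L\"ofberg~\cite{Lofberg2026} proved that global asymptotic stability of constrained linear model predictive control is undecidable. Without constraints, a single horizon can be checked by an eigenvalue test. Corollary~\ref{cor:positivity} identifies the difficulty of checking all horizons, or all long ones. Irregular sets of stabilizing horizons have been observed numerically for linear quadratic games in~\cite{Salizzoni2026}. Theorem~\ref{thm:sets} shows that they occur with a single decision maker.

Ouaknine and Worrell~\cite{Ouaknine2014} proved that Positivity and Ultimate Positivity are decidable up to order five, and that a decision procedure for order six would solve open problems in Diophantine approximation. To our knowledge, decidability of both problems remains open; see~\cite{Luca2026} for recent conditional progress on the related Skolem Problem. The combination of Kronecker's theorem, relation lattices and real quantifier elimination in Theorem~\ref{thm:exact} is taken from this literature.

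Computable upper bounds on $N^\star$ are well known, see~\cite{Grimm2005} and~\cite[Chapter~6]{Gruene2017}. Unless $\mathrm{P}=\mathrm{NP}$, Theorem~\ref{thm:hard} implies that every such bound computable in polynomial time is conservative by a superpolynomial factor on some problems.

\section{Illustrative Example}
\label{sec:example}

All three cases $\rho_\infty<1$, $\rho_\infty=1$ and $\rho_\infty>1$ occur in one family that can be solved in closed form. Let $\Sigma$ be the cyclic shift on $\R^n$, and let $A=2\Sigma$, $B=I$ and $\ell(x,u)=\|u\|^2$. For $n=1$ this is the scalar example of~\cite{Zanon2025}. We have $\Pb=0$ and $F=\Sigma/2$.

Let $\Pf$ be diagonal, with $k$ entries equal to $p>0$ and the others zero. By~\eqref{eq:cyclic}, the nonzero entries of $P_N$ equal
\begin{align*}
p_N=\frac3{1+4^{-N}(3/p-1)},
\end{align*}
and
\begin{align*}
A_N^n=2^{n-2k}\Big(\frac4{1+p_{N-1}}\Big)^kI,&&\rho_\infty=2^{1-2k/n}.
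\end{align*}

For $k>n/2$, the terminal cost is uniformly stabilizing for every $p>0$. For $k<n/2$, it is not stabilizing for any $p$. By~\eqref{eq:vol2}, every uniformly stabilizing terminal cost for this system, diagonal or not, has rank greater than $n/2$. The smallest possible rank is therefore $\lfloor n/2\rfloor+1$, although all $n$ modes are unstable and none of them is penalized by the stage cost.

For $k=n/2$ we have $\rho_\infty=1$. Every horizon is stabilizing if $p>3$, and none is if $p\le3$. Hence the kernel of $\Pf-\Pb$ does not determine stability without a margin. The case $n=2$ also shows that the word ``uniformly'' cannot be removed from Theorem~\ref{thm:two}.

\section{Conclusions}
\label{sec:conclusions}

For unconstrained, controllable and strictly pre-dissipative linear quadratic problems, we have characterized the quadratic terminal costs that stabilize with a horizon-independent margin. The condition $\Pf\succ\Pb$ is exact for almost all data, while closed-loop poles of equal modulus can make terminal costs on its boundary stabilizing. Without a margin we do not obtain a general decision procedure, but we have shown that one exists for rational data if and only if the Ultimate Positivity Problem is decidable. With positive definite weights, where long horizons always stabilize, the required horizon is NP-hard to approximate.

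\begin{thebibliography}{99}

\bibitem{Rawlings2017}
J.~B. Rawlings, D.~Q. Mayne, and M.~Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd~ed. Nob Hill Publishing, 2017.

\bibitem{Gruene2017}
L.~Gr\"une and J.~Pannek, \emph{Nonlinear Model Predictive Control}, 2nd~ed. Springer, 2017.

\bibitem{Gruene2018}
L.~Gr\"une and R.~Guglielmi, ``Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems,'' \emph{SIAM J. Control Optim.}, vol.~56, no.~2, pp. 1282--1302, 2018.

\bibitem{Zanon2025}
M.~Zanon and L.~Gr\"une, ``Stabilization of strictly pre-dissipative receding horizon linear quadratic control by terminal costs,'' arXiv:2501.03691, 2025.

\bibitem{Gruene2024}
L.~Gr\"une and M.~Zanon, ``Stabilization of strictly pre-dissipative nonlinear receding horizon control by terminal costs,'' arXiv:2412.13538, 2024.

\bibitem{Bitmead1985}
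R.~R. Bitmead, M.~R. Gevers, I.~R. Petersen, and R.~J. Kaye, ``Monotonicity and stabilizability properties of solutions of the Riccati difference equation: Propositions, lemmas, theorems, fallacious conjectures and counterexamples,'' \emph{Systems \& Control Letters}, vol.~5, pp. 309--315, 1985.

\bibitem{Ouaknine2014}
J.~Ouaknine and J.~Worrell, ``Positivity problems for low-order linear recurrence sequences,'' in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2014, pp. 366--379.

\bibitem{Tarski1951}
A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd~ed. University of California Press, 1951.

\bibitem{Masser1988}
D.~W. Masser, ``Linear relations on algebraic groups,'' in \emph{New Advances in Transcendence Theory}. Cambridge University Press, 1988, pp. 248--262.

\bibitem{Stockmeyer1973}
L.~J. Stockmeyer and A.~R. Meyer, ``Word problems requiring exponential time,'' in \emph{Proc. ACM Symposium on Theory of Computing}, 1973, pp. 1--9.

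\bibitem{Blondel2002}
V.~D. Blondel and N.~Portier, ``The presence of a zero in an integer linear recurrent sequence is NP-hard to decide,'' \emph{Linear Algebra Appl.}, vol. 351--352, pp. 91--98, 2002.

\bibitem{Willems1971}
J.~C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Autom. Control}, vol.~16, no.~6, pp. 621--634, 1971.

\bibitem{Callier1981}
F.~M. Callier and J.~L. Willems, ``Criterion for the convergence of the solution of the Riccati differential equation,'' \emph{IEEE Trans. Autom. Control}, vol.~26, no.~6, pp. 1232--1242, 1981.

\bibitem{Shayman1986}
M.~A. Shayman, ``Phase portrait of the matrix Riccati equation,'' \emph{SIAM J. Control Optim.}, vol.~24, no.~1, pp. 1--65, 1986.

\bibitem{Callier1994}
F.~M. Callier, J.~Winkin, and J.~L. Willems, ``Convergence of the time-invariant Riccati differential equation and LQ-problem: Mechanisms of attraction,'' \emph{Int. J. Control}, vol.~59, no.~4, pp. 983--1000, 1994.

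\bibitem{Ferraiol2010}
T.~Ferraiol, M.~Patr\~ao, and L.~Seco, ``Jordan decomposition and dynamics on flag manifolds,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~26, no.~3, pp. 923--947, 2010.

\bibitem{Poubelle1988}
M.-A. Poubelle, R.~R. Bitmead, and M.~R. Gevers, ``Fake algebraic Riccati techniques and stability,'' \emph{IEEE Trans. Autom. Control}, vol.~33, no.~4, pp. 379--381, 1988.

\bibitem{Lofberg2026}
J.~L\"ofberg, ``The global asymptotic stability problem for linear MPC is undecidable,'' arXiv:2609.09930, 2026.

\bibitem{Salizzoni2026}
G.~Salizzoni, S.~Hall, B.~Nortmann, and M.~Kamgarpour, ``Stability and equilibrium selection in receding horizon linear-quadratic games,'' arXiv:2612.03437, 2026.

\bibitem{Luca2026}
F.~Luca, J.~Ouaknine, and J.~Worrell, ``Conjectural decidability of the Skolem Problem,'' arXiv:2607.15510, 2026.

\bibitem{Grimm2005}
G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, ``Model predictive control: For want of a local control Lyapunov function, all is not lost,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~5, pp. 546--558, 2005.

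\end{thebibliography}

\end{document}
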